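# Parsimonious Recovery of Real Exponential Sums from Grossly Corrupted Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic polynomial-time algorithm is given for recovering a sum of $k$ real exponentials from $m$ equally spaced samples, any $s$ of which may be arbitrarily wrong, provided that $m\ge C(k+s)$. Here $C$ is a very large absolute constant. The bases are unknown and may be arbitrarily close together, and the coefficients may have either sign. The number of samples is optimal up to the value of $C$, whereas the published polynomial-time decoders for this problem need on the order of $ks$ samples. Rational signals are recovered exactly, given a bound on their bit length. More generally, if the remaining samples have errors of size at most $\eta$ and the bases have absolute values in $[2^{-R},2^R]$, the signal is recovered to within $2^{CR(k+s)}\eta$ in time polynomial in $R$ and the input length. The method lowers a convex envelope of the logarithm of the residual, using linear programming, least squares and polynomial root finding.

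**Keywords** Minimal cardinality, exponential sums, outliers, Prony's method, sparse interpolation

## 1 Introduction

Many identification problems ask for a signal of the form

$$f(t)=\sum_{j=1}^k x_j\beta_j^{\,t},\qquad t=0,1,\ldots,m-1, \tag{1}$$

with few terms, real coefficients $x_j$ and real bases $\beta_j$, given only corrupted samples $y_t=f(t)+p_t$. If the bases come from a list of $n$ candidates, one is looking for a solution with few nonzero components of a corrupted linear system with matrix $A_{tj}=\beta_j^{\,t}$.

Bradley, Mangasarian and Rosen [4] proposed to solve such systems by concave minimization, through a finite sequence of linear programs. Their test problem was of the form (1), with coefficients of both signs and nearly equal candidate bases. They showed that their algorithm stops at a stationary point, which leaves open whether a fast method can be guaranteed to find the true signal. For a general matrix, minimizing the number of nonzero variables or of violated equations is hard even to approximate [1].

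We prove such a guarantee for the signals (1) when the corruption consists of $s$ arbitrary errors at unknown positions, plus a small error at every position. For $s=0$ and exact data, Prony's method [15, 3] needs $2k$ samples. For positive bases, Kaltofen and Pernet [10] observed that $2k+2s$ samples determine $f$, by Descartes' rule of signs. That argument gives no efficient decoder.

The published polynomial-time decoders use many more samples. The list decoder of Comer, Kaltofen and Pernet [7] uses $2k(s+1)$. Kaltofen and Yang reduced this to $\lfloor 4s/3+2\rfloor k$ [11], and to about $ks$ by randomization [12]. These methods tolerate a fraction of errors of order $1/k$, and no method that also works for all complex bases can do better (Section 5.2). Convex methods have been analyzed under further hypotheses: nonnegative coefficients and exact data [8], or randomly placed errors together with separated or incoherent frequencies [9, 6].

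Our main result (Theorem 4.3 below) is that, for real bases and equally spaced samples, $C(k+s)$ samples suffice in polynomial time. To our knowledge it is the first such result that tolerates a fixed fraction of arbitrary errors for signed sums with arbitrary real bases.

There are two parts to the method. When all bases are close to one another, the error of an estimate is very nearly a polynomial. It can then be decoded as in the Welch–Berlekamp algorithm [17], and a constrained Prony step keeps the number of terms small (Section 2). When the bases are spread out, different groups of terms dominate on different time intervals, and the corruption may hide some of these intervals completely. We then measure an estimate by the area under a convex envelope of the logarithm of its residual. Theorem 3.4 shows that, as long as the estimate is inaccurate, refitting a single group of terms lowers this measure. The envelope also indicates which groups need more terms, and this keeps their total at $O(k)$ (Section 4).

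Several ingredients come from earlier work. Polynomial approximation of clustered exponentials is used by Chen, Kane, Price and Song [5]. Arora and Khot [2] use linear programming to make algebraic decoding tolerate noise. Lemmas 2.1 and 3.2 are discrete estimates of Turán–Nazarov type [13], and the contour in Lemma 2.3 is chosen by averaging, as in Cartan's lemma. All of these are proved here in the form needed. We use without proof that linear programming, linear algebra and continued fraction rounding over the rationals take polynomial time [16], and that the roots of a rational polynomial can be approximated to any given number of bits in polynomial time [14].

We now fix notation. Put

$$\Lambda=10^6,\qquad \rho=1+2^{-70\Lambda},\qquad \lg=\log_\rho,\qquad T=\{0,\ldots,m-1\}. \tag{2}$$

We write $a_+=\max(a,0)$ and $\|g\|_{[N]}=\max_{0\le t<N}|g(t)|$, where $t$ is an integer. The number of nonzero components of $x$ is $\mathrm{card}(x)$.

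A *sum* is a function $g(t)=\sum_{j=1}^K c_jz_j^t$ on the integers, with nonzero complex coefficients and distinct nonzero bases in the sector $|\arg z|\le\rho-1$. Its *order* is $K$. It has *rational data* if all $c_j$ and $z_j$ have rational real and imaginary parts. *Band* $l$ is the annulus $\rho^l<|z|<\rho^{l+1}$, and $g_l$ is the part of $g$ with bases in band $l$. A sum is *narrow* if its bases lie in bands $-1,0,1$.

The *weight* of a base $z$ is $1-\ln\mathrm{dist}(\lg|z|,\mathbb Z)$. The total weight of the bases of $g$ is $W(g)$, and $W_l(g)=W(g_l)$. Thus the order is at most the weight. Constants in $O(\cdot)$ are absolute. They may depend on the numbers (2), but not on $\epsilon_0$, $C_0$ or $C$, which are chosen afterwards. Time is counted in bit operations.

## 2 The Narrow Band Problem

We begin with two elementary estimates. Let $P$ be a polynomial of degree less than $d$, and let $X$ consist of $d$ points of $\{0,\ldots,N-1\}$. On $[0,N]$ the $i$th Lagrange polynomial for $X$ is bounded by $N^{d-1}/((i-1)!(d-i)!)$. These bounds add up to $(2N)^{d-1}/(d-1)!$, so

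$$\|P\|_{[N]}\le e^{2N}\max_X|P|. \tag{3}$$

Next let $g(t)=\sum_{j=1}^Kc_jz_j^t$ have arbitrary complex bases with $|z_j|\le2$, and put $Q(z)=\prod_j(z-z_j)=\sum_iq_iz^i$. Then

$$Q(z)\sum_j\frac{c_j}{z-z_j}=\sum_iq_i\sum_{0\le r<i}z^{i-1-r}g(r).$$

Since $\sum_i|q_i|2^i\le4^K$, we obtain

$$\Big|\sum_j\frac{c_j}{z-z_j}\Big|\le\frac{4^K\|g\|_{[K]}}{\prod_j|z-z_j|},\qquad |z|\le2. \tag{4}$$

**Lemma 2.1 Properties of Narrow Sums** *Let $g$ be a narrow sum of order $K$.*

*(i) For $N\ge K$, integers $-1\le l_1<l_2\le2$ and every integer $t$,*

$$\Big|\sum_{l_1\le l<l_2}g_l(t)\Big|\le e^{O(W(g))}\|g\|_{[N]}\max(\rho^{l_1t},\rho^{l_2t}).$$

*(ii) Let $N=\Lambda d$ for a positive integer $d\ge2K$. The polynomial $P$ of degree less than $d$ that interpolates $g$ at $0,\ldots,d-1$ satisfies $\|g-P\|_{[N]}\le e^{-20N}\|g\|_{[N]}$.*

*(iii) For such $N$ and $d$, fewer than $d$ of the points $0,\ldots,N-1$ satisfy $|g(t)|<e^{-3N}\|g\|_{[N]}$.*

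**Proof** Assume $g\neq0$.

(i) On the circles of radii $\rho^{l_1}$ and $\rho^{l_2}$ we have $\prod_j|z-z_j|\ge e^{-O(W(g))}$. Integrate $z^t\sum_jc_j/(z-z_j)$ around the annulus between them and use (4).

(ii) All bases satisfy $|z_j-1|\le\gamma:=4(\rho-1)$. The $i$th forward difference of $g$ at $0$ is $\delta_i=\sum_jc_j(z_j-1)^i$, and $|\delta_i|\le2^i\|g\|_{[N]}$ for $i<K$. Apply (4) to the sequence $\gamma^{-i}\delta_i$ and integrate over $|z|=2$. This gives

$$|\delta_i|\le(2\gamma)^i(8/\gamma)^K\|g\|_{[N]},\qquad i\ge0.$$

By Newton's formula $g(t)-P(t)=\sum_{i\ge d}\binom ti\delta_i$. For $0\le t<N$ this is at most $2^N(32\gamma)^{d/2}\|g\|_{[N]}$ in modulus. Finally, $32\gamma\le e^{-42\Lambda}$.

(iii) If there were $d$ such points, (3) and (ii) would give $\|g\|_{[N]}\le(e^{-N}+2e^{-18N})\|g\|_{[N]}$. $\square$

**Lemma 2.2 Decoding a Polynomial** *Let $N=\Lambda d$ and $v\in\mathbb Q^N$. In polynomial time one can compute a polynomial $\hat P$ of degree less than $d$, interpolating $v$ at $d$ points, with the following property. If $P$ is a real polynomial of degree less than $d$ and $|v-P|\le\nu$ at all but at most $N/4$ points, then $\|\hat P-P\|_{[N]}\le3e^{6N}\nu$.*

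**Proof** Minimize $\|qv-P_1\|_{[N]}$ over real polynomials with

$$\deg q\le N/4,\qquad \deg P_1<d+N/4,\qquad \|q\|_{[N]}=1.$$

This takes $N$ linear programs, one for each point at which $q$ may equal $1$. Let $\hat P$ interpolate $v$ at $d$ points where $|q|$ is largest.

Choosing $q$ to vanish at the exceptional points, with $P_1=qP$, shows that the minimum is at most $\nu$. A minimizer therefore has $|qP-P_1|\le2\nu$ at $3N/4$ or more points. By (3), $\|q(v-P)\|_{[N]}\le3e^{2N}\nu$. Also by (3), $|q|<e^{-2N}$ at no more than $N/4$ points. Hence $|v-P|\le3e^{4N}\nu$ at the interpolation points, and one more use of (3) finishes the proof. $\square$

From now on $\eta>0$ is a given rational number, which also serves as the working precision. The next step turns an approximation back into a short sum. Its constraints keep the new bases away from the boundaries of the bands.

**Lemma 2.3 Constrained Prony Step** *There is a constant $A_1\ge6\Lambda$, a multiple of $\Lambda$, for which the following holds. Given an integer $w\ge1$ and $u\in\mathbb Q^N$ with $N\ge A_1w$, one can compute in polynomial time a real-valued narrow sum $\hat h$ with rational data, order at most $2w$ and weight $O(w)$. If $h$ is a narrow sum with real coefficients and real bases, $W(h)\le w$, and $\|u-h\|_{[N]}\le\nu$ for some $\nu\ge\eta$, then $\|\hat h-h\|_{[N]}\le e^N\nu$.*

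**Proof** Let $\Theta=\{\rho^{-1},1,\rho,\rho^2\}$. For $q(z)=\sum q_iz^i$ put $\|q\|_1=\sum|q_i|$ and $(q*u)(t)=\sum q_iu(t+i)$. Consider the following problem in a real polynomial $q$:

$$\min\big\{\|q*u\|_{[w]}\ \big|\ \deg q\le w,\ \|q\|_1\le1,\ |q(\theta)|\ge A_0^{-w}\ \text{for }\theta\in\Theta\big\}. \tag{5}$$

It is feasible, since $q=1$ is allowed, and it splits into 16 linear programs according to the signs of the $q(\theta)$.

The monic polynomial $Q$ whose roots are the bases of $h$ satisfies $Q*h=0$, $\|Q\|_1\le3^w$ and $|Q(\theta)|\ge e^{-O(w)}$. For a suitable integer constant $A_0$, the polynomial $Q/\|Q\|_1$ is therefore feasible, and the minimum is at most $\nu$.

Approximate the roots of a minimizer by distinct numbers with rational real and imaginary parts. Let $q$ now be the polynomial with these roots and the same leading coefficient. Polynomially many bits ensure that $\|q\|_1\le2$, that $|q(\theta)|\ge A_0^{-w}/2$, and that the objective rises by at most $\eta$. Then

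$$\|q*h\|_{[w]}\le4\nu. \tag{6}$$

Consider the three open squares whose diagonals join consecutive points of $\Theta$. Fit $u$ by least squares, using as bases the roots of $q$ in these squares, and let $\hat h$ be the real part of the fit.

*The weight.* The leading coefficient of $q$ times $\prod_\zeta\max(1,|\zeta|)$, the product being over the roots, has modulus at most $\|q\|_1$ by Jensen's formula. Since $|\theta-\zeta|\le3\max(1,|\zeta|)$, every set $Z$ of roots satisfies

$$\prod_{\zeta\in Z}|\theta-\zeta|\ge\frac{|q(\theta)|}{2\cdot3^w}\ge e^{-O(w)}.$$

For $\zeta$ in one of the squares, the distance to the circles $|z|=\theta$ is at least half the distance to $\Theta$. Grouping the retained roots by the nearest point of $\Theta$ gives $W(\hat h)=O(w)$. This holds for every input $u$.

*The error.* On the line through $\theta$ at angle $\phi$ we have

$$|q(z)|\ge|q(\theta)|\prod_\zeta|\sin(\arg(\zeta-\theta)-\phi)|.$$

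The function $\ln|\sin|$ is integrable. Averaging therefore gives a $\phi\in[\pi/8,\pi/5]$ such that $|q|\ge e^{-O(w)}$ on all eight lines through $\Theta$ at angles $\pm\phi$. These lines bound three rhombi, one in each square, which contain all bases $\beta_j$ of $h=\sum c_j\beta_j^t$. For some polynomial $P$,

$$\sum_j\frac{c_j}{z-\beta_j}=\frac{P(z)}{q(z)}+\frac1{q(z)}\sum_j\frac{c_jq(\beta_j)}{z-\beta_j}.$$

Multiply by $z^t/(2\pi i)$ and integrate around the rhombi. The left side gives $h(t)$. The first term on the right gives a sum whose bases are retained roots of $q$.

On the contours $\prod_j|z-\beta_j|\ge e^{-O(w)}$. By (4) and (6), the last term contributes at most $e^{O(w)}\rho^{2N}\nu$ for $0\le t<N$. Least squares then gives $\|\hat h-h\|_{[N]}\le\sqrt N\,e^{O(w)}\rho^{2N}\nu$. This is at most $e^N\nu$ when $A_1$ is large. $\square$

**Proposition 2.4 Narrow Band Decoder** *Let $w\ge0$ be an integer, let $N\ge A_1w$ be a positive multiple of $\Lambda$, and let $v\in\mathbb Q^N$. One can compute in polynomial time a real-valued narrow sum $D(v,w)$ with rational data, order at most $2w$ and weight $O(w)$. Its bit length is bounded by a polynomial in $N$, $\ln(2+\|v\|_{[N]})$ and the bit length of $\eta$.*

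*Suppose that $h$ is a narrow sum with real coefficients and real bases, that $W(h)\le w$, and that $|v-h|\le\nu$ at all but at most $N/4$ points, where $\nu\ge\eta$. Then*

$$\|D(v,w)-h\|_{[N]}\le e^{9N}\nu.$$

**Proof** For $w=0$ return $0$. Otherwise start from $\hat h=0$ and repeat the following steps $1+\lceil\log_2(1+\|v\|_{[N]}/\eta)\rceil$ times.

1. Apply Lemma 2.2 to $v-\hat h$, obtaining $\hat P$.
2. Round the values of $\hat h+\hat P$ to multiples of $\eta$, obtaining $u$.
3. Replace $\hat h$ by the output of Lemma 2.3 for $u$.

Let $\Delta=\|h-\hat h\|_{[N]}$ at the start of a round. The sum $h-\hat h$ has order at most $3w$, so Lemma 2.1(ii) applies to it. Lemma 2.2 then gives $\|u-h\|_{[N]}\le e^{7N}(\nu+e^{-20N}\Delta)$. The new error is thus at most $e^{8N}\nu+e^{-12N}\Delta$. By Lemma 2.1(iii), the initial error is at most $e^{3N}(\|v\|_{[N]}+\nu)$. The error bound follows.

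For any input, each round multiplies $\|\hat h\|_{[N]}+\|v\|_{[N]}+\eta$ by at most $e^{O(N)}$. Each new $\hat h$ is computed from the rounded vector $u$ alone. This gives the bounds on time and bit length. $\square$

## 3 The Envelope Minimization Problem

We turn to sums whose bases occupy many bands. A slight rescaling always makes the weight comparable to the order.

**Lemma 3.1 Rescaling** *If a sum $g$ has order at most $K$, where $K\ge1$, then $\sigma^tg(t)$ has weight $O(K)$ for one of the numbers*

$$\sigma=1+\frac{(\rho-1)i}{100K},\qquad i=0,\ldots,100K-1. \tag{7}$$

**Proof** For a fixed base $z$, the numbers $\lg|\sigma z|$ lie in an interval of length less than $1$ and are at least $1/(200K)$ apart. For $1\le r\le100K$, at most $4r$ of them are at distance less than $r/(200K)$ from $\mathbb Z$. Discard the at most $4K$ values of $\sigma$ for which this happens with $r=1$ for some base. Over the remaining values, the weights of each $\sigma z$ add up to $O(K)$. Now average over $\sigma$. $\square$

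For a sum $g$ of finite weight, define the size of its $l$th band at time $t$, and its total size, by

$$M_l(t)=\sup_{r\in\mathbb Z}\frac{|g_l(t+r)|}{\max(\rho^{lr},\rho^{(l+1)r})},\qquad M(t)=\sum_lM_l(t).$$

These numbers are finite, and the definition gives

$$|g_l(t)|\le M_l(t),\qquad \rho^lM_l(t)\le M_l(t+1)\le\rho^{l+1}M_l(t). \tag{8}$$

**Lemma 3.2 Cancellation Is Rare** *Let $g\ne0$ be a sum of finite weight, and put $\omega_l=W_{l-1}(g)+W_l(g)+W_{l+1}(g)$. There are a partition of $T$ into possibly empty intervals $J_l$, indexed by the $l$ with $g_l\ne0$, and a set $X\subseteq T$ with $|T\setminus X|\le m/\Lambda+O(W(g))$, such that*

$$M(t)\le4M_l(t)\le\rho^{O(\omega_l)}|g(t)|,\qquad t\in X\cap J_l.$$

**Proof** Put $t$ in $J_l$ if $l$ is the largest index maximizing $M_l(t)$. By (8) this index is nondecreasing in $t$, so each $J_l$ is an interval. Let $t\in J_l$ be at distance at least $L$ from both ends of $J_l$, where $\rho^{-L}\le1/4$. Applying (8) from the ends gives

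$$\sum_{|i-l|\ge2}M_i(t)\le2M_l(t)\sum_{j\ge1}\rho^{-jL}\le4\rho^{-L}M_l(t). \tag{9}$$

In particular $M(t)\le4M_l(t)$.

Let $g^\circ=g_{l-1}+g_l+g_{l+1}$. Cut $J_l$ into windows of length $N=2\Lambda\lceil\omega_l\rceil$ and a shorter remainder. For a window starting at $t_0$, apply Lemma 2.1(i) and (iii) to the narrow sum $r\mapsto\rho^{-lr}g^\circ(t_0+r)$. Together with (8), they give $M_l(t)\le\rho^{O(\omega_l)}|g^\circ(t)|$ at all but $N/\Lambda$ points of the window.

Since $\omega_l\ge1$, we may choose $L=O(\omega_l)$ so that the right side of (9) is at most $|g^\circ(t)|/2$ at those points. The assertion then fails at no more than $|J_l|/\Lambda+O(\omega_l)$ points of $J_l$. Sum over $l$. $\square$

**Corollary 3.3 Control from a Subset** *Let $g$ be a sum whose bases satisfy $|\lg|z||\le2B$, where $B\ge1$. Let $X'\subseteq T$ have at least $m/4$ points. If $W(g)/m$ is below a suitable absolute constant, then*

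$$\|M\|_{[m]}\le\rho^{O(Bm)}\max_{X'}|g|.$$

*If only the order of $g$ divided by $m$ is below such a constant, the same bound holds for $\|g\|_{[m]}$.*

**Proof** The set $X'$ meets the set $X$ of Lemma 3.2. Bound $M$ at a common point and use (8). For the second assertion, first rescale by Lemma 3.1. $\square$

We now define the objective function. For an estimate $\hat f$, let $\ell_t$ be $\lg\max(|y_t-\hat f(t)|,\eta)$, rounded up to a multiple of $1/m$. Put

$$\Psi(\hat f)=\min\Big\{\sum_{t\in T}G(t)+\Lambda\sum_{t\in T}(\ell_t-G(t))_+\ \Big|\ G:T\to\mathbb R\text{ convex}\Big\}. \tag{10}$$

This is a linear program, and

$$\Psi(\hat f)\ge\sum_t\ell_t\ge m\lg\eta. \tag{11}$$

For a solution $G$ and an integer $l$, let $\tau_l$ be the smallest minimizer of $G(t)-lt$ on $T$. Put

$$I_l=[\tau_l,\tau_{l+1}),\qquad m_l=\tau_{l+1}-\tau_l.$$

Thus $t\in I_l$ means that $l\le G(t+1)-G(t)<l+1$, and $\sum_lm_l=m-1$. The slope of $G$ increases strictly at every $\tau_l$ that is not an end of $T$.

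An estimate will be changed three bands at a time. Fix $l$, and let a superscript $\circ$ denote the part of a sum in bands $l-1,l,l+1$. Take a window $\{t_0,\ldots,t_0+N-1\}\subseteq T$, with $N$ and $w$ as in Proposition 2.4, and set

$$v(r)=\rho^{-lr}(y-\hat f+\hat f^\circ)(t_0+r),\qquad h(t)=\rho^{l(t-t_0)}D(v,w)(t-t_0). \tag{12}$$

We call $\hat f-\hat f^\circ+h$ a *refit at $l$ with budget $w$*. The next theorem is the principal step of the paper.

**Theorem 3.4 Existence of Descent Refits** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $B\ge10$ be an integer. Let $f$ be a sum with real coefficients and positive bases in bands $|l|\le B$. Let $y\in\mathbb Q^m$ satisfy $|y_t-f(t)|\le\eta$ outside a set $S$ of at most $s$ points. Let $\hat f$ be a real-valued sum with rational data and bases in bands $|l|\le B+2$, and suppose that*

$$W(f)+W(\hat f)+s\le\epsilon_0m,\qquad \|f-\hat f\|_{[m]}\ge\rho^{6Bm}\eta.$$

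*Let $G$ solve (10). Then there is a set $\mathcal L$ of integers in $[-B-4,B+4]$, with $\sum_{l\in\mathcal L}m_l\ge m/4$, such that for each $l\in\mathcal L$ some refit at $l$ with budget*

$$w_l=\lceil W_{l-1}(f)+W_l(f)+W_{l+1}(f)\rceil$$

*lowers $\Psi$ by at least $1$.*

**Proof** Let $g=f-\hat f$, and let $M_l$ and $M$ refer to $g$. Put

$$W_l=W_l(f)+W_l(\hat f),\qquad \kappa_l=\sum_{|i-l|\le2}W_i.$$

We take $\epsilon_0$ small enough whenever needed. Since $g\ne0$, we have $m\ge1/\epsilon_0$. By (8) and the hypothesis on the error,

$$M(t)\ge\rho^{4Bm}\eta,\qquad t\in T. \tag{13}$$

*Step 1. The envelope controls all bands at most points.* We construct a set $Y\subseteq T\setminus(S\cup\{m-1\})$ with $|T\setminus Y|\le3m/\Lambda$ such that

$$M(t)\le\tfrac18\rho^{G(t)+O(\kappa_l)},\qquad t\in Y\cap I_l. \tag{14}$$

At most $m/\Lambda$ points have $\ell_t>G(t)$, since otherwise adding a small constant to $G$ would improve (10). Remove these points, the points of $S$ and the point $m-1$ from the set $X$ of Lemma 3.2. At a remaining point $t\in J_i\cap I_l$ we have $|g(t)|\le2\rho^{G(t)}$, and hence

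$$M(t)\le4M_i(t)\le\rho^{G(t)+O(\omega_i)}.$$

If $|i-l|\le1$, this gives (14), because $1\le\omega_i\le\kappa_l$.

Now fix $i$ and consider the remaining points of $J_i$ with $l\le i-2$. They precede $\tau_{i-1}$, and there $M_i\rho^{-G}$ grows by a factor of at least $\rho$ at each step. All but the last $O(\omega_i)$ of them therefore satisfy $M_i\rho^{-G}\le1/32$, which gives (14). Likewise, all but the first $O(\omega_i)$ of the points with $l\ge i+2$ satisfy (14). Remove these exceptions to obtain $Y$. In total at most $2m/\Lambda+O(\epsilon_0m)$ points of $T$ are lost.

*Step 2. The slope of the envelope is often near an occupied band.* We claim that

$$\sum_{l:\ \kappa_l>0}m_l\ge m/2. \tag{15}$$

Call $t$ *tight* if $\ell_t\ge G(t)$. Suppose $\kappa_l=0$. Then each $M_i\rho^{-G}$ is monotone on $I_l$. By (14), $M\le\rho^G/4$ from the first to the last point of $Y\cap I_l$. Since $\eta\le M$ by (13), every tight point in this range belongs to $S$.

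Suppose first that $m_l\ge2$, and let $\varphi(t)=\min(t-\tau_l,\tau_{l+1}-t)_+$. Subtracting a small multiple of $\varphi$ from $G$ preserves convexity. Optimality gives

$$\frac{m_l^2}5\le\sum_t\varphi(t)\le\Lambda\sum_{t\text{ tight}}\varphi(t)\le\Lambda\big(|I_l\setminus Y|^2+m_l|I_l\cap S|\big).$$

Hence $m_l\le\sqrt{10\Lambda}\,|I_l\setminus Y|+10\Lambda|I_l\cap S|$. These intervals have total length at most $m/50$.

Suppose next that $I_l=\{t\}$ with $t\in Y$ and $t>0$. Then $t$ is not tight. If the preceding nonempty interval also had length $1$, we could lower $G(t)$ alone and improve (10). So it has length at least $2$. There are thus at most $m/3+1+3m/\Lambda$ intervals of length $1$ with $\kappa_l=0$. This proves (15).

*Step 3. Choice of $\mathcal L$.* Define

$$\bar m_l=\tau_{l+3}-\tau_{l-2},\qquad \xi_l=\big|[\tau_{l-1},\tau_{l+2})\setminus Y\big|,\qquad \lambda_l=\big|[\tau_{l-1},\tau_{l+2})\cap S\big|+\sum_{|i-l|\le3}W_i.$$

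Their sums over $l$ are at most $5m$, $9m/\Lambda$ and $7\epsilon_0m$. Let $\mathcal L$ consist of the $l$ with $\kappa_l>0$ and

$$\bar m_l\le60m_l,\qquad \xi_l\le108m_l/\Lambda,\qquad \lambda_l\le84\epsilon_0m_l. \tag{16}$$

Each inequality excludes intervals of total length at most $m/12$. By (15), $\sum_{\mathcal L}m_l\ge m/4$. Also, $\kappa_l>0$ implies $|l|\le B+4$ and $\lambda_l\ge1$. Fix $l\in\mathcal L$ for the rest of the proof, and note that $m_l\ge1/(84\epsilon_0)$.

*Step 4. The refit.* Let $t_1$ and $t_2$ be the first and last points of $Y$ in $[\tau_{l-1},\tau_{l+2})$. Put

$$V(t)=\max\{G(\tau_{l-1})+(l-1)(t-\tau_{l-1}),\ G(\tau_{l+2})+(l+2)(t-\tau_{l+2})\},$$

$$U(t)=\max\{G(t_1)+(l-1)(t-t_1),\ G(t_2)+(l+2)(t-t_2)\}.$$

The lines defining $V$ support $G$, so $V\le G$. Between $\tau_{l-1}$ and $\tau_{l+2}$ the slopes of $G$ lie in $[l-1,l+2]$. It follows that the two lines defining $U$ cross in $[t_1,t_2]$, and that

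$$V\le U\le V+3(\xi_l+1),\qquad U\ge G\ \text{ on }[\tau_{l-1},\tau_{l+2}]\setminus[t_1,t_2]. \tag{17}$$

By (14), $M(t_j)\le\rho^{G(t_j)+O(\lambda_l)}$ for $j=1,2$. With (13), this shows that $\eta\le\rho^U$ on $T$.

Use (8) to follow the bands $i\le l-2$ forward from $t_1$, and the bands $i\ge l+2$ backward from $t_2$. This gives

$$|g-g^\circ|\le\rho^{U+O(\lambda_l)}\quad\text{on }[t_1,t_2]. \tag{18}$$

For the three middle bands, (8) gives

$$|g^\circ|\le\rho^{U+O(\lambda_l)}\ \text{ off }[t_1,t_2],\qquad |g^\circ|\le\rho^{U+3\bar m_l+O(\lambda_l)}\ \text{ on }[t_1,t_2]. \tag{19}$$

Take $N=A_1\lceil\lambda_l\rceil\ge A_1w_l$. By (16), there is a window of length $N$ inside $[t_1,t_2]$ whose first point $t_0$ is within distance $N$ of the crossing point. It contains at most $\lambda_l\le N/4$ points of $S$.

Outside $S$, the function $y-\hat f+\hat f^\circ$ differs from $f^\circ$ by at most $\eta+|g-g^\circ|$. By (18), Proposition 2.4 applies to the vector $v$ of (12), with budget $w_l$, true sum $\rho^{-lr}f^\circ(t_0+r)$ and $\nu=\rho^{U(t_0)+O(\lambda_l)}$. Lemma 2.1(i) extends the resulting bound from the window to all integers. Both lines defining $U$ are within $3N$ of $U(t_0)$ at $t_0$, so

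$$|f^\circ-h|\le\rho^{U+O(\lambda_l)}\quad\text{on }T. \tag{20}$$

Let $\hat f'=\hat f-\hat f^\circ+h$, and let $\ell'_t$ be the numbers $\ell_t$ for $\hat f'$. We have

$$f-\hat f'=(g-g^\circ)+(f^\circ-h),\qquad \hat f'-\hat f=g^\circ-(f^\circ-h).$$

By (18)–(20), there is a nonnegative $\mu_0=O(\lambda_l)$ such that

$$\begin{aligned}
\ell'_t&\le U(t)+\mu_0 &&\text{on }[t_1,t_2]\setminus S,\\
|\hat f'-\hat f|&\le\rho^{U+\mu_0+3\bar m_l} &&\text{on }[t_1,t_2],\\
|\hat f'-\hat f|&\le\rho^{U+\mu_0} &&\text{off }[t_1,t_2].
\end{aligned}\tag{21}$$

*Step 5. The new envelope.* Let $G^\flat$ equal $V$ on $[\tau_{l-1},\tau_{l+2}]$ and $G$ elsewhere. It is convex, and so is

$$G'=\max(G^\flat,\,U+\mu_0).$$

We have $G^\flat\le G$, and on $I_l$ we have $G-G^\flat\ge\min(t-\tau_l,\tau_{l+1}-t)$. Hence $\sum(G-G^\flat)\ge m_l^2/5$.

Put $\mu=\mu_0+3(\xi_l+1)$. By (16), $\mu\le m_l/1000$. If $\delta(t)$ is the distance from $t$ to $[\tau_{l-2},\tau_{l+3}]$, then $G^\flat-V\ge\delta$. Thus $G'-G^\flat\le(\mu-\delta)_+$, and

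$$\sum_t(G'-G)\le-\frac{m_l^2}5+\mu(\bar m_l+1+2\mu)\le-\frac{m_l^2}{10}. \tag{22}$$

It remains to compare $H_t=(\ell_t-G(t))_+$ with $H'_t=(\ell'_t-G'(t))_+$. The triangle inequality gives

$$H'_t\le H_t+(G(t)-G'(t))_++\lg\big(1+|\hat f'(t)-\hat f(t)|\rho^{-G'(t)}\big)+1/m. \tag{23}$$

There are three kinds of points.

- On $[t_1,t_2]\setminus S$ we have $H'_t=0$, by (21).
- At each of the at most $\lambda_l$ points of $[t_1,t_2]\cap S$ we have $G-G'\le G-V\le3\bar m_l$. So (21) and (23) give $H'_t\le H_t+O(m_l)$.
- Off $[t_1,t_2]$ we have $G'\ge G$ by (17), and $|\hat f'-\hat f|\rho^{-G'}\le\min(1,\rho^{\mu-\delta})$ by (21). The increases in (23) add up to $O(\bar m_l+\mu+1)=O(m_l)$.

Combining these bounds with (22) and (16), we obtain

$$\Psi(\hat f')-\Psi(\hat f)\le-\frac{m_l^2}{10}+O(\lambda_lm_l)\le-\frac{m_l^2}{20}\le-1.\qquad\square$$

## 4 The Envelope Minimization Algorithm

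The budgets $w_l$ of Theorem 3.4 are unknown. Giving every band a large budget would not do, because the estimate could then collect too many terms. We therefore start with zero budgets and raise them only when no descent is available, in proportion to the lengths $m_l$.

The input is $y$, $\eta$, $k$ and an integer $B\ge10$. The constant $A_2$ is fixed in the proof of Theorem 4.2.

**Algorithm 4.1 Successive Refitting Algorithm (SRA)** *Take in turn each $\sigma$ in (7), with $K=k$. Work with the data $\sigma^ty_t$ and tolerance $\rho^m\eta$, again denoted by $y_t$ and $\eta$. Start with $\hat f=0$ and $\pi_l=0$ for all $l$.*

1. *If $|y_t-\hat f(t)|\le2\rho^{6Bm}\eta$ for at least $m/2$ points, output $(\sigma^{-t}\hat f(t))_{t\in T}$ and stop.*
2. *Compute all refits at $|l|\le B+4$, with all integer budgets $0\le w\le\pi_l$ and all permitted windows. If one lowers $\Psi$ by at least $1$, make it the new $\hat f$ and go to Step 1.*
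3. *Otherwise solve (10) and add $m_l/m$ to $\pi_l$ for every $|l|\le B+1$. If this step has been executed more than $A_2k$ times for the present $\sigma$, pass to the next $\sigma$. If not, go to Step 1.*

**Theorem 4.2 SRA Polynomial Termination** *There is an absolute constant $C_0$ with the following property. Let $f$ have at most $k$ terms, where $k\ge1$, with real coefficients and positive bases satisfying $|\lg\beta_j|\le B-2$. Suppose that $|y_t-f(t)|\le\eta$ at all but at most $s$ points, and that $m\ge C_0(k+s)$. Then the SRA stops in time polynomial in $B$ and the input length. Its output differs from $f$ on $T$ by at most $\rho^{O(Bm)}\eta$.*

**Proof** Within the run for a given $\sigma$, we also write $f$ for $\sigma^tf(t)$. By Lemma 3.1, some $\sigma$ gives $W(f)=O(k)$, and hence $\sum_lw_l=O(k)$. Call this $\sigma$ *favorable*. Fix the absolute constant $A_2$ so that $8\sum_lw_l\le A_2k$ for it.

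*Size of the estimate.* For every $\sigma$, Step 3 raises $\sum\pi_l$ by at most $1$, so $\sum\pi_l=O(k)$ throughout. The terms of $\hat f$ in band $i$ all come from the most recent refit at $i-1$, $i$ or $i+1$. By Proposition 2.4, their weight is $O(\pi_{i-1}+\pi_i+\pi_{i+1})$. Thus $W(\hat f)=O(k)$, and the bases of $\hat f$ lie in bands $|i|\le B+2$.

*Every output is accurate.* Suppose that Step 1 stops for some $\sigma$, favorable or not. Then $|f-\hat f|\le3\rho^{6Bm}\eta$ on at least $m/2-s\ge m/4$ points. The sum $f-\hat f$ has order $O(k)$. For large $C_0$, the second assertion of Corollary 3.3 gives the stated error. Undoing the rescaling changes only the constant in the exponent.

*There is an output.* For every $\sigma$, (11) shows that the number of accepted refits is at most

$$\Psi(0)-m\lg\eta\le m\big(1+\lg\max(1,\|y\|_{[m]}/\eta)\big). \tag{24}$$

So every run is finite. Consider the run for the favorable $\sigma$. Whenever the test in Step 1 fails, some point outside the exceptional set has a large residual, so $\|f-\hat f\|_{[m]}\ge\rho^{6Bm}\eta$. For large $C_0$, Theorem 3.4 applies.

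If Step 3 is then reached, we must have $\pi_l<w_l$ for every $l\in\mathcal L$. For these $l$ it follows that $w_l\ge1$ and $|l|\le B+1$. Since $m_l/m\le1\le w_l$, Step 3 raises

$$\sum_l\min(\pi_l,2w_l)$$

by at least $\sum_{\mathcal L}m_l/m\ge1/4$. This can happen at most $8\sum_lw_l\le A_2k$ times. The favorable run is therefore never abandoned, and it ends with an output.

*Running time.* By (24) there are polynomially many iterations, and each tries $O(Bkm^2)$ refits. It remains to bound the bit lengths uniformly over the iterations.

Since $\Psi(\hat f)\le\Psi(0)$, (11) gives $\ell_t\le\Psi(0)-(m-1)\lg\eta$ for every $t$. Hence $\ln(2+\|\hat f\|_{[m]})$ is polynomially bounded. Corollary 3.3, applied to $\hat f$, gives such a bound for each of its bands, and so for each vector $v$ in (12). By Proposition 2.4, all terms ever produced have bit length bounded by one polynomial in $B$ and the input length. Finally, the $\ell_t$ are computed exactly by comparing $\max(|y_t-\hat f(t)|,\eta)^m$ with powers of $\rho$. $\square$

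We can now state the main result.

**Theorem 4.3 Recovery from a Linear Number of Samples** *There are an absolute constant $C$ and a deterministic algorithm with the following property. The input consists of integers $k\ge1$, $s\ge0$ and $R\ge1$, a rational $\eta>0$, and $y\in\mathbb Q^m$ with*

$$m\ge C(k+s).$$

*Suppose that $f(t)=\sum_{j=1}^kx_j\beta_j^{\,t}$, where the $x_j$ and $\beta_j$ are real and $2^{-R}\le|\beta_j|\le2^R$. Suppose also that $|y_t-f(t)|\le\eta$ for all but at most $s$ values of $t\in T$. Then the algorithm returns $\hat y\in\mathbb Q^m$ with*

$$\max_{t\in T}|\hat y_t-f(t)|\le2^{CR(k+s)}\eta,$$

*in time polynomial in $R$ and the input length.*

**Proof** The even and odd subsequences of $f$ are sums of at most $k$ terms with the positive bases $\beta_j^2$. Put $m_0=\lceil C_0(k+s)\rceil$. For large $C$, each subsequence can be cut into consecutive blocks of lengths between $m_0$ and $2m_0$. Moving the time origin changes only the coefficients, and each block contains at most $s$ exceptional samples. Apply Theorem 4.2 to each block, with $B=O(R)$. $\square$

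## 5 Application to Exact Recovery

### 5.1 Known and Unknown Bases

We first return to the setting of [4], in which a list of candidate bases is given. The sample requirement does not depend on the length of the list or on the conditioning of the matrix.

**Corollary 5.1 Minimal Cardinality Solution** *There is an absolute constant $C'$ for which the following holds. Let $\beta_1,\ldots,\beta_n$ be distinct positive rationals, let $A_{tj}=\beta_j^{\,t}$ for $t\in T$, and let $y\in\mathbb Q^m$. If the minimum in*

$$\min_{x\in\mathbb R^n}\ \mathrm{card}(x)+\mathrm{card}(Ax-y) \tag{25}$$

*is at most $m/C'$, then the minimizer is unique and can be computed in polynomial time.*

**Proof** Take $C'=\max(2C,4)$ and $k=s=\lfloor m/C'\rfloor$. The case $k=0$ is trivial. By Descartes' rule, a nonzero combination of $K$ exponentials with distinct positive bases has at most $K-1$ real zeros. The difference of two minimizers gives a combination of at most $2k$ terms with at least $m-2s\ge2k$ zeros, which proves uniqueness.

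The same rule shows that all square submatrices of $A$ are nonsingular. The nonzero part of the minimizer $x$ thus solves a nonsingular subsystem of $Ax=y$. By Cramer's rule, the entries of $Ax$ have denominators at most $2^L$, for a computable $L$ that is polynomial in the input length.

Apply Theorem 4.3 with $\eta=2^{-2L-2-\lceil CR(k+s)\rceil}$, and recover $Ax$ exactly by continued fractions. Its first $2k$ entries determine its minimal linear recurrence by linear algebra, as in Prony's method. The characteristic roots identify the support of $x$, and a linear system gives its values. $\square$

**Corollary 5.2 Recurrences with Real Roots** *Let $f(0),f(1),\ldots$ be a rational sequence that satisfies a linear recurrence of order at most $k$ whose characteristic roots are real and nonzero, possibly repeated. Suppose we are given $m\ge C(k+s)$ rational numbers that agree with $f(0),\ldots,f(m-1)$ in all but at most $s$ places, and a bound $L$ on the bit lengths of these true values. Then $f$ can be determined exactly in time polynomial in $L$ and the input length.*

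**Proof** The minimal recurrence is obtained from a linear system in the first $2k$ values. Its roots therefore have absolute values strictly between $2^{-R}$ and $2^R$, for a computable $R$ that is polynomial in $k$ and $L$.

Splitting repeated roots shows that, on $T$, the sequence $f$ is a limit of sums of at most $k$ exponentials with real bases in this range. For every $\eta>0$, Theorem 4.3 thus approximates $f$ on $T$ to within $(2^{CR(k+s)}+1)\eta$. Choose $\eta$ to make this less than $2^{-2L-2}$, and finish by continued fractions and linear algebra as before. $\square$

Corollary 5.2 applies to the values of a rational polynomial with $k$ terms at $1,\omega,\omega^2,\ldots$, for any positive rational $\omega\ne1$. This is the sparse interpolation problem with errors of [7, 10, 11], over the rationals. It also applies to the multivariate evaluation points of [3]. In both cases $O(k+s)$ evaluations suffice, and the time is polynomial in the lengths of the true and received values.

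### 5.2 Observations

1. The order $k+s$ is optimal. A nonzero sum of $2k$ exponentials with positive bases can vanish at $2k-1$ prescribed points. If $m<2k+2s$, two different $k$-term signals can therefore differ in at most $2s$ samples, and some data vector is within $s$ errors of both.

2. The theorem fails for general complex bases. The sum of the $t$th powers of all $k$th roots of unity vanishes unless $k$ divides $t$. For $m\le ks$, it can be turned into the zero signal by $s$ errors. See [10] for a sharper bound.

3. An exponential amplification of $\eta$ is unavoidable. The data $y=0$ are consistent with both signals $\pm\eta\,2^{R(t-m+1+s)}$, so every method has error at least $2^{Rs}\eta$ on one of them. The exponent in Theorem 4.3 is thus optimal up to a constant factor when $s\ge k$. The theorem gives no useful bound for dense noise as large as that in the experiments of [4].

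4. The constants (2) were chosen to shorten the proofs, and the resulting $C$ is enormous. We make no claim about practical performance.

## 6 Conclusion

A sum of $k$ real exponentials can be recovered in polynomial time from $O(k+s)$ equally spaced samples containing $s$ arbitrary errors, with no assumption on the signs of its coefficients or the separation of its bases. For these systems, a finite descent method based on linear programming reaches the parsimonious solution itself. The reason is that the envelope objective (10) admits a descent refit at every inaccurate estimate of moderate weight. We have not settled whether the exact threshold $2k+2s$ for positive bases can be reached in polynomial time, nor whether a linear number of samples suffices at arbitrary sampling times.
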